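# When Can Extra Successes Hurt a Restless Bandit With No Observable States?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the hidden two-state bandit of Meshram, Manjunath and Gopalan, a success is both the reward and the only signal. Extra successes are therefore paid for, but they also mislead. We ask when a link or an ad that succeeds more often is certain to be worth at least as much. For positively correlated Gilbert-Elliott channels the answer is exact. No upgrade can hurt, on any such channel, if and only if $(r_2-r_0)N_\beta\le1$. Here $r_2$ is the passive reward, $r_0$ is the success probability in the bad state, and $N_\beta$ is the mean discounted duration of an explicit random walk. Under this condition the old optimal policy loses nothing even if an adversary who sees the state places the extra successes. When the condition fails, an upgrade can hurt a controller that knows about it and re-optimizes. There is no nontrivial safe range for negatively correlated channels. For users who tire of an ad, every increase of $r_0$ that leaves it below the click probability of the good state can be harmful.**

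## I. Introduction

Consider a transmitter that chooses in each slot between a fading link and a backup link of known quality. It learns about the fading link only through its own acknowledgements. Suppose that a stronger code now delivers some packets that used to be lost in fades. Each of these is a gain. Each also suggests that the fade has ended, and keeps the transmitter off the backup for longer. Has the throughput gone up?

A recommendation system faces the same question when an ad is redesigned to draw some clicks from uninterested users. The clicks bring revenue, but they make it harder to notice that interest has been lost.

Both situations are described by the restless bandit of Meshram, Manjunath and Gopalan [1]. They show that the optimal value is monotone in the passive reward. We study its dependence on the success probabilities, which set the reward and the information together.

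### A. Related Work

Work following [1] has concentrated on threshold policies and indexability [2]–[4]. The threshold theorems there restrict the discount factor or the channel memory.

Comparisons of partially observed problems through the Blackwell or Lehmann orders change the signal and keep the rewards fixed [5]. Monotonicity theorems for Bayesian bandits with a fixed unknown parameter use orders that survive Bayesian updating [6], [7]. It is understood in that literature that ordinary stochastic dominance is not enough, and we do not claim the mere possibility of harm as new.

Bandits with corrupted or strategically inflated rewards are studied in [8], [9], where regret bounds grow with a corruption budget. An adversary who may only help is an idea from semirandom models [10]. We know of no earlier criterion for when such an adversary is harmless in a hidden Markov bandit.

### B. Our Contribution

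The main result is Theorem 1 in Section III, a necessary and sufficient condition for all upgrades to be harmless. It rests on a sharp bound on the cost of an over-optimistic belief. The bound stays finite as the discount factor and the channel correlation tend to one.

Section IV treats three special cases. For permanent upgrades we bracket the critical passive reward, and determine it exactly for a family that includes symmetric signals. We then show that the safe range disappears with negative correlation, and also with action-dependent transitions. Section V has a numerical example. The Appendix proves a threshold lemma that we need without the restrictions of [2]–[4].

## II. Model Description and Preliminaries

The state $X_t\in\{0,1\}$ is hidden. Sampling ($a_t=1$) in state $i$ gives an observed unit reward, a *success*, with probability $r_i$, where $0<r_0<r_1<1$. Not sampling gives $r_2$ and no signal. From state $i$ the chain moves to state 0 with probability $\mu_i$ if sampled and $\lambda_i$ if not, independently of the signal. For $0<\beta<1$, let $V(\pi)$ be the optimal discounted reward when $\Pr(X_1=0)=\pi\in(0,1)$.

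We call the arm a *channel* if $\lambda_i=\mu_i$, and a *persistent channel* if also $0<\mu_1<\mu_0<1$. Discounted rewards are continuous in the transition probabilities, uniformly over strategies. Hence a strict inequality between optimal values survives small changes of these probabilities.

An *upgrade* replaces the success probability in slot $t$ by some $q_t\in[r_{X_t},1]$, which may depend on $X_1,\dots,X_t$ and on past actions and signals. The transitions are unchanged.

On a channel, always sampling is optimal if $r_2\le r_0$, and never sampling is optimal if $r_2\ge r_1$. No upgrade hurts these policies. For channels we therefore assume
$$b:=r_1-r_2>0,\qquad c:=r_2-r_0>0 .$$

Define
$$u=\log\frac{r_1}{r_0},\qquad d=\log\frac{1-r_0}{1-r_1},\qquad D=(1-r_0)d-r_0u .$$
Thus $D$ is the Kullback-Leibler divergence $D(r_0\|r_1)$. Let $\xi$ equal $u$ with probability $r_0$ and $-d$ otherwise, and let $S_n$ be a sum of $n$ independent copies of $\xi$. For $0<\delta\le1$ put
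$$\tau(h)=\min\{n\ge0:S_n\le-h\},\qquad N_\delta(h)=E\sum_{n=1}^{\tau(h)}\delta^n,\qquad N_\delta=N_\delta(u+d).$$
So $\tau(u+d)$ is the number of bad-state samples needed to cancel the evidence created by turning one failure into a success. For $h>0$, Wald's identity gives
$$h/D\le N_1(h)<(h+d)/D. \tag{1}$$
Together with the law of large numbers, this gives
$$N_\delta(h)\sim h/D\quad\text{when } h\to\infty \text{ and } h(1-\delta)\to0. \tag{2}$$

For a channel with $\mu_0\ne\mu_1$ we use the odds $z=(1-\pi)/\pi$ and the scaled excess value
$$v(z)=(1+z)\Big(V(\pi)-\frac{r_2}{1-\beta}\Big).$$
The dynamic program of [1] becomes
$$v=\max\{g+Kv,\ Rv\}, \tag{3}$$
where the first term corresponds to sampling, and
$$g(z)=bz-c,\qquad Tz=\frac{1-\mu_0+(1-\mu_1)z}{\mu_0+\mu_1z},$$
$$Rf(z)=\beta(\mu_0+\mu_1z)f(Tz),\qquad Kf(z)=E\,(Rf)(ze^{\xi}).$$
Both $R$ and $K$ are $\beta$-contractions in the norm $\sup_z|f(z)|/(1+z)$. On a persistent channel $Tz$ is increasing and $Tz/z$ is strictly decreasing. This is the familiar contraction of the filter in log-odds.

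Fix an optimal stationary policy $\phi$. Let $\alpha_i(z)$ be its discounted reward in excess of $r_2/(1-\beta)$ when it starts from odds $z$ and the true state is $i$. These are the usual $\alpha$-vectors [11]. The continuation value from state $i$ and posterior odds $z$ is
$$A_i(z)=\beta\big[\mu_i\alpha_0(Tz)+(1-\mu_i)\alpha_1(Tz)\big].$$
In particular,
$$\alpha_0(z)=\begin{cases}-c+E\,A_0(ze^\xi)&\text{if $\phi$ samples at } z,\\ A_0(z)&\text{otherwise.}\end{cases} \tag{4}$$

*Property 1: (Supporting lines)* For all $z,z'$,
$$\alpha_0(z')+z\alpha_1(z')\le v(z),\qquad A_0(z')+zA_1(z')\le Rv(z),$$
with equality when $z'=z$. The functions $v$ and $Rv$ are convex, $\alpha_0$ and $A_0$ are nonincreasing, and $\alpha_1$ and $A_1$ are nondecreasing.

*Proof:* Running $\phi$ from odds $z'$ is a feasible strategy at odds $z$. This gives the first inequality, and applying it at $Tz$ and $Tz'$ gives the second. The rest holds for any family of supporting lines on $(0,\infty)$. ∎

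*Lemma 1: (Threshold policy)* On a persistent channel there is a $\theta\ge0$ such that it is optimal to sample exactly when $z>\theta$.

The proof is in the Appendix. On persistent channels $\phi$ will denote this policy.

## III. General Results

We first bound the damage done by optimism in the bad state.

*Lemma 2: (Cost of optimism)* On a persistent channel, let
$$\delta=\beta\,\frac{\mu_0-\mu_1}{1-\mu_1}<\beta .$$
Then $A_0(z)-A_0(ze^h)\le cN_\delta(h)$ for all $z,h>0$.

*Proof:* For $h>0$ let
$$\omega(h)=\sup\{A_0(z)-A_0(z'):z\le z'\le ze^h\},$$
and let $\omega(h)=0$ for $h\le0$. The function $\omega$ is bounded. By Property 1, $A_0(z)-A_0(z')\le\omega(h)$ whenever $z'\le ze^h$, for any real $h$.

Take $z<z'\le ze^h$, and put $x=Tz$ and $x'=Tz'$. Then $x<x'\le xe^h$ and $x'<(1-\mu_1)/\mu_1$. Let $\Delta_i=\alpha_i(x)-\alpha_i(x')$. Property 1 gives $\Delta_0\ge0$ and $\Delta_0+x'\Delta_1\le0$. Hence $\Delta_1\le-\mu_1\Delta_0/(1-\mu_1)$, and
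$$A_0(z)-A_0(z')=\beta[\mu_0\Delta_0+(1-\mu_0)\Delta_1]\le\delta\Delta_0 .$$

If $\phi$ takes the same action at $x$ and $x'$, then (4) gives $\Delta_0\le\omega(h)$. Otherwise, by Lemma 1, it samples only at $x'$, and
$$\Delta_0=c+E[A_0(x)-A_0(x'e^\xi)]\le c+E\,\omega(h+\xi).$$
Thus $\omega(h)\le\delta\max\{\omega(h),\,c+E\,\omega(h+\xi)\}$. Since $\delta<1$,
$$\omega(h)\le\delta\,[c+E\,\omega(h+\xi)]\qquad(h>0).$$
Iterating up to time $\tau(h)$ gives $\omega(h)\le cN_\delta(h)$. ∎

*Remark 1:* The same case analysis gives $\alpha_0(z)-\alpha_0(ze^h)\le cN_\delta(h)/\delta\le cN_1(h)$. Since $\alpha_1$ is nondecreasing, overstating the prior odds by a factor $e^h$ costs at most $\pi c(h+d)/D$, for every $\beta$ and every persistent channel.

Now run $\phi$ on an upgraded channel, still updating its odds $z_t$ with the old $r_0$ and $r_1$. Let $\widetilde V(\pi)$ be its reward. Let
$$M_i=E\sum_{t\ge1}\beta^{t-1}a_t\,1\{X_t=i\}\,(q_t-r_i)$$
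be the discounted number of extra successes in state $i$.

*Property 2: (Value of an upgrade)* On a persistent channel, every upgrade satisfies
$$\widetilde V(\pi)-V(\pi)\ \ge\ M_1+(1-cN_\delta)\,M_0 .$$

*Proof:* Condition on the past and on $X_t=i$. The expectation of the excess reward in slot $t$ plus $\beta\alpha_{X_{t+1}}(z_{t+1})$ equals
$$\alpha_i(z_t)+a_t(q_t-r_i)\big[1+A_i(z_te^u)-A_i(z_te^{-d})\big].$$
For $i=1$ the bracket is at least 1, by Property 1. For $i=0$ it is at least $1-cN_\delta$, by Lemma 2. Multiply by $\beta^{t-1}$, take expectations and sum. The $\alpha$ terms telescope. ∎

For converses we use a very simple upgrade. A *first-slot upgrade* raises $r_0$ to $r_0+\varepsilon$ in slot 1 only. The controller knows this and re-optimizes.

*Lemma 3:* For any channel with $\mu_0\neq\mu_1$, the following holds for all $z$ outside a countable set. If sampling is strictly optimal at $z$ and
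$$A_0(ze^{-d})-A_0(ze^u)>1,$$
then every sufficiently small first-slot upgrade strictly lowers the optimal value at $z$.

*Proof:* The new scaled value is $\max\{Q(\varepsilon),Rv(z)\}$, where
$$Q(\varepsilon)=g(z)+\varepsilon+(r_0+\varepsilon)\,Rv\Big(\frac{zr_1}{r_0+\varepsilon}\Big)+(1-r_0-\varepsilon)\,Rv\Big(\frac{z(1-r_1)}{1-r_0-\varepsilon}\Big).$$
Outside a countable set of $z$, the convex function $Rv$ is differentiable at $ze^u$ and $ze^{-d}$. At any point $x$ of differentiability, $Rv(x)-x(Rv)'(x)=A_0(x)$. Hence
$$Q'(0)=1+A_0(ze^u)-A_0(ze^{-d})<0 .$$
Since $Q(0)=v(z)>Rv(z)$, the claim follows. ∎

**Theorem 1:** *(Exact condition for harmless upgrades)* Fix $0<r_0<r_2<r_1<1$ and $0<\beta<1$. The following are equivalent.

1) $(r_2-r_0)N_\beta\le1$.
2) For every persistent channel, initial belief and upgrade, the unchanged policy $\phi$ earns at least $V(\pi)$.
3) For every persistent channel and initial belief, no first-slot upgrade lowers the optimal value.

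*Proof:* Since $N_\delta\le N_\beta$, Property 2 shows that 1) implies 2). Re-optimizing cannot lower the reward, so 2) implies 3).

Suppose that $cN_\beta>1$. Consider the *frozen* channel $\mu_0=1$, $\mu_1=0$. Here $Rv=\beta v$, so (3) gives $v=\max\{g+Kv,0\}$. We have $0\le v(z)\le bz/(1-\beta)$, so $g+Kv<0$ near zero. Also $v\ge g$. By convexity, $v$ vanishes exactly on an interval $(0,\theta]$ with $0<\theta<\infty$.

Sampling is strictly optimal above $\theta$, and it is optimal to stop for good once the odds are at most $\theta$. Therefore
$$A_0(z)=-cN_\beta\big(\log(z/\theta)\big).$$
At $z=\theta e^{d-s}$ with $0<s<d$, this gives
$$A_0(ze^{-d})-A_0(ze^u)=cN_\beta(u+d-s).$$
As $s\downarrow0$ we have $\tau(u+d-s)\uparrow\tau(u+d)$, so the right side exceeds 1 for all small $s$. By Lemma 3, some first-slot upgrade strictly lowers the optimal value. The strict inequality survives on nearby persistent channels, so 3) fails. ∎

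## IV. Special Cases

We begin with *permanent* upgrades, which replace $(r_0,r_1)$ by constants that are at least as large. The controller re-optimizes. Throughout this section, $L=\log\frac1{1-\beta}$.

*Property 3: (Permanent upgrades)*

1) If $r_2\le r_0+1/N_1$, no permanent upgrade lowers $V$, for any persistent channel and any $\beta$.
2) If $d/(u+d)<r_2<r_1$, each sufficiently small increase of $r_0$ strictly lowers $V(1/2)$ for some persistent channel and some $\beta$.
3) If $u/d$ is an integer, then $r_0+1/N_1=d/(u+d)$.

*Proof:* Part 1) follows from Theorem 1. For 3), the walk hits $-(u+d)$ exactly, so $N_1=(u+d)/D$. Now use $D=d-r_0(u+d)$.

For 2), take the frozen channel with $z=1$. Sampling until the log-odds are at most $-h$ falls short of $b/(1-\beta)$, in scaled value, by
$$\ell(h)=\frac c\beta N_\beta(h)+\frac b{1-\beta}E\big[\beta^{\tau(h)}e^{S_{\tau(h)}}\big].$$
The second term is the loss in state 1, written by a change of measure. The optimal policy has this form, so $b/(1-\beta)-v(1)=\min_h\ell(h)$.

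Let $\beta\to1$ and fix $\epsilon\in(0,1)$. By (1), $\ell(L)\le c(L+d)/D+b$. If $h\le(1-\epsilon)L$, Jensen's inequality shows that the second term of $\ell(h)$ is at least $be^{\epsilon L-d}\beta^{(L+d)/D}$, which grows faster than $L$. If $h\ge(1-\epsilon)L$, the first term is at least $(1-\epsilon-o(1))cL/D$, by (2). Hence, as in the classical regret asymptotics of [12],
$$\frac b{1-\beta}-v(1)\sim\frac{r_2-r_0}{D(r_0\|r_1)}\,L .$$
Since $\partial D/\partial r_0=-(u+d)$, the coefficient of $L$ has a positive derivative in $r_0$ exactly when $r_2>d/(u+d)$. Fix $\beta$ near 1 and pass to a nearby persistent channel. ∎

*Remark 2:* For symmetric signals, $r_1=1-r_0$, the critical passive reward is exactly $1/2$. If $r_0,r_1\to0$ with a fixed ratio, as for rare clicks, then by (1) both bounds are asymptotic to the logarithmic mean $(r_1-r_0)/\log(r_1/r_0)$.

Next we show that positive correlation is essential.

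*Property 4: (Negative correlation)* Let $r_0<r_2<r_1$. For every $\beta$ close enough to 1, a first-slot upgrade strictly lowers the optimal value at some belief on some channel with $0<\mu_0<\mu_1<1$.

*Proof:* It suffices to treat the alternating channel $\mu_0=0$, $\mu_1=1$. The function $Rv$ is convex and $1/(1-\beta)$-Lipschitz, and $Ee^\xi=1$. Hence
$$0\le Kv-Rv\le 2z/(1-\beta).$$
So sampling is strictly optimal for $z>c/b$, and not sampling is strictly optimal for $z<c(1-\beta)/3$.

Let $B_i\ge A_i(z)$ be the continuation value of a controller that knows the state. Sampling for $O(L)$ slots identifies the phase of the channel with error probability at most $1-\beta$. Therefore, uniformly for $z_0\in[c/b,\,c/b+1]$,
$$B_0-A_0(z_0)\le B_0+z_0B_1-Rv(z_0)=O(L).$$

Let $k=\lceil L^2\rceil$ and $H=k(u+d)$. Start in state 0 with posterior odds $z_0e^H$. While the log-odds of the wrong phase exceed $L+O(1)$, the policy skips the good slots and samples the bad ones. Each such pair of slots costs $b+c$ and adds a copy of $\xi$ to these log-odds. By (2),
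$$B_0-A_0(z_0e^H)\ge(b+c)N_{\beta^2}\big(H-L-O(1)\big)\sim k\,\frac{(r_1-r_0)(u+d)}{D}.$$
Now $(r_1-r_0)(u+d)=D+D(r_1\|r_0)>D$. So for $\beta$ near 1, $A_0$ falls by more than $k$ between $z_0$ and $z_0e^H$. It then falls by more than 1 across one of $k$ consecutive intervals of logarithmic length $u+d$. For $z_0$ outside a countable set, Lemma 3 applies. ∎

Finally, consider an extreme form of the annoyed user described in [1]. Each display destroys interest with probability $\eta$, and only a pause restores it:
$$\mu_0=1,\qquad \mu_1=\eta,\qquad\lambda_0=\lambda_1=0 .$$

*Property 5: (Annoyed users)* Let $0<r_0<r_0'<r_1<1$ and $r_2<r_1$, where $r_2=0$ is allowed. Start in state 1 and let $\beta=1-\eta$. For all small $\eta$, permanently raising $r_0$ to $r_0'$ strictly lowers the optimal value.

*Proof:* Here $L=\log(1/\eta)$. We show that, as $\eta\to0$,
$$r_1-(1-\beta)V\sim\frac{r_1-r_0}{D(r_0\|r_1)}\,\eta L. \tag{5}$$
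This suffices: $D(\cdot\|r_1)$ is strictly convex and vanishes at $r_1$, so the coefficient is strictly increasing in $r_0$. Relative to $r_1$, a pause costs $b$ and a sample in state 0 costs $r_1-r_0$. We adapt the change-detection arguments of [13], [14].

*Upper bound.* Keep a statistic $W$, initially zero. Subtract $u$ after a success, add $d$ after a failure, and truncate below at zero. When $W\ge L$, pause once and reset $W$.

By the maximal inequality for the likelihood ratio, an excursion of $W$ beginning in a given slot reaches $L$ on state-1 samples with probability at most $e^{-L}=\eta$. Interest is lost in a given slot with probability at most $\eta$. Such a loss is followed by at most $(L+d)/D$ bad samples on average, and one pause. Charging each cost to the slot where it originates bounds the left side of (5) by
$$\eta\,[\,2b+(r_1-r_0)(L+d)/D\,].$$

*Lower bound.* Fix $\epsilon\in(0,1/2)$ and a deterministic strategy. Put
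$$n=\lceil L^2\rceil,\qquad l=\Big\lfloor\frac{(1-2\epsilon)L}{D+\epsilon}\Big\rfloor .$$
Consider a block of $n$ slots, conditioned on the past and on its first state. We claim that its expected cost is at least $(1-o(1))\,n\eta(r_1-r_0)l$, a quantity that tends to zero. If the first state is 0, the cost is at least $\min\{b,r_1-r_0\}$ and the claim holds.

Otherwise let $p$ be the probability that the strategy would pause in the block if the state stayed at 1. If $p\ge\eta^{1-\epsilon}$, the cost is at least $bp(1-\eta)^n$ and the claim again holds.

Suppose that $p<\eta^{1-\epsilon}$. Generate in advance the states and signals of uninterrupted sampling. Condition on interest being lost right after sample $j\le n-l$, an event of probability $\eta(1-\eta)^{j-1}$. By a change of measure, the probability of a pause in the first $j+l$ slots is at most
$$e^{l(D+\epsilon)}p+\Pr\big(-S_l>l(D+\epsilon)\big)\le\eta^\epsilon+o(1).$$
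Without such a pause the cost is at least $(r_1-r_0)l$. Summing over $j$ proves the claim.

Since $\beta^n\to1$, summing over blocks and then letting $\epsilon\to0$ gives (5). ∎

## V. Numerical Results and Discussion

Take $r_0=0.1$, $r_1=0.8$ and $\beta=0.9$, as in Fig. 1 of [1]. Counting paths shows that $\tau(u+d)$ equals $3,5,8,10$ with probabilities about $0.729$, $0.197$, $0.048$, $0.018$. This gives $N_\beta\approx2.91$. So upgrades are harmless on all persistent channels for $r_2$ up to about $0.44$, and this fails between that value and $r_1$.

The particular channel in that figure has $\mu_0=0.9$ and $\mu_1=0.1$, so $\delta=0.8$ and $N_\delta\approx2.21$. For it, Property 2 extends the guarantee to $r_2\approx0.55$.

Two questions remain. First, when $u/d$ is not an integer, Property 3 only brackets the critical value for permanent upgrades. In this example, with $\beta$ unrestricted, it lies between about $0.36$ and $0.42$. Second, we have not treated the curious users of [1], whose interest grows with display.

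## Appendix: Proof of Lemma 1

We approximate (3) by stopping problems and follow the kinks of their value functions. Step 3 uses a break-even charge in the manner of Gittins index theory [15]. Steps 1 and 2 make that charge monotone.

Extend $T$ to $(-1,\infty)$. It is increasing, with positive fixed point $z^*=(1-\mu_0)/\mu_1$. We have $Ts\ge s$ on $(-1,z^*]$ and $Ts\le s$ beyond $z^*$.

Let $k_s(z)=(z-s)^+$. For a finite measure $\nu$ on $(-1,\infty)$, write $f_\nu=\int k_s\,\nu(ds)$. Note that $f_\nu(z)/(1+z)$ is nondecreasing. With $w(s)=\beta(1-\mu_1-\mu_1s)^+\le\beta$, direct calculation gives
$$Rk_s=w(s)\,k_{T^{-1}s},\qquad Kk_s=w(s)\big[r_1k_{e^{-u}T^{-1}s}+(1-r_1)k_{e^{d}T^{-1}s}\big].$$
Both are zero when $w(s)=0$.

The second formula defines a killed Markov chain, with kernel $P$. From $s$ it dies with probability $1-w(s)$. Otherwise it moves to $e^{-u}T^{-1}s$ or $e^dT^{-1}s$, with probabilities $r_1$ and $1-r_1$. For $y>0$, let $p_y(s)\ge1-w(s)$ be the probability that it dies before visiting $(-\infty,y]$ at a positive time. Put
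$$C_\nu(y)=\int_{(-1,y]}p_y\,d\nu .$$
Call $f_\nu$ *admissible* if $C_\nu(y)\le b$ for all $y>0$.

**Step 1.** *A finite measure $\chi$ on $(-1,y]$ has a unique finite extension $\bar\chi$ with $\bar\chi=\bar\chi P$ on $(y,\infty)$. The function $f_{\bar\chi}-Kf_{\bar\chi}$ is affine on $[y,\infty)$, with slope $C_\chi(y)$.*

The extension is $\sum_{n\ge0}\chi(P1_{(y,\infty)})^n$. It converges and is unique because $w\le\beta$. The signed measure $\bar\chi-\bar\chi P$ is carried by $[-e^d,y]$. Its total mass is the mass of $\chi$ minus the mass that returns to $(-\infty,y]$, which is $C_\chi(y)$.

**Step 2.** *If $f_\nu$ is admissible, then $Rf_\nu=f_{\nu'}$ with $C_{\nu'}\le\beta b$ on $(0,z^*]$.*

Here $\nu'$ is the image of $w\,d\nu$ under $T^{-1}$. It suffices to prove
$$p_y(s)\le p_{Ty}(Ts)\qquad(-1<s\le y,\ \ 0<y\le z^*),$$
since then $C_{\nu'}(y)\le\beta C_\nu(Ty)$.

If $s\le0$, a surviving chain lands below zero. So $p_y(s)=1-w(s)\le1-w(Ts)\le p_{Ty}(Ts)$.

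If $s>0$, then $Ts/s\ge Ty/y\ge1$. Run chains from $s$ and $Ts$ with the same multipliers and the same uniform variables for killing. While both are alive and positive, the ratio of the upper to the lower cannot decrease, because $Tz/z$ is decreasing. Suppose the lower chain stays above $y$ at all positive times until it dies. Then the upper chain stays above $Ty$, and it dies no later because $w$ is nonincreasing. This proves the inequality.

**Step 3.** *Let $U=f_\nu$ with $C_\nu<b$ on $J=(0,\bar y]$. Let $f$ solve $f=\max\{U,g+Kf\}$, and suppose $f>U$ on $[\bar y,\infty)$. Then $f$ is admissible. Moreover, for some $\theta\in[0,\bar y)$, we have $f=U$ on $(0,\theta]$ and $f=g+Kf$ on $(\theta,\infty)$.*

For $y\in J$, restrict $\nu$ to $(-1,y]$ and add an atom at $y$ of mass
$$\kappa_y=\frac{b-C_\nu(y)}{p_y(y)}>0 .$$
Extend this measure by Step 1, and call the resulting function $f^y$. Then $f^y=U$ on $(0,y]$, and for some constant $m(y)$,
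$$f^y(z)=bz-m(y)+Kf^y(z)\qquad(z\ge y). \tag{6}$$

Let $Z_t$ be the odds under uninterrupted sampling from $Z_0=z$, and let $\sigma_y=\min\{t\ge1:Z_t\le y\}$. Write $\hat U=U/(1+z)$ and $F_y=(f^y-U)/(1+z)$. For a stopping time $\sigma\ge1$, possibly infinite, put
$$G_a(z,\sigma)=E\Big[\sum_{t<\sigma}\beta^t\frac{bZ_t-a}{1+Z_t}+\beta^\sigma\hat U(Z_\sigma)\Big]-\hat U(z).$$
This is affine in $a$, with slope at most $-1/(1+z)$. If $Z_t\ge y$ for all $t<\sigma$, iterating (6) gives
$$F_y(z)=G_{m(y)}(z,\sigma)+E[\beta^\sigma F_y(Z_\sigma)]. \tag{7}$$
In particular $G_{m(y)}(y,\sigma_y)=0$. The same holds with $\sigma_y^-=\min\{t\ge1:Z_t<y\}$ in place of $\sigma_y$.

*(a) $m$ is continuous.* For a fixed string of $t\ge1$ signals, $Z_t/Z_0$ is continuous and strictly decreasing in $Z_0$. Consider the rule $\sigma_{y'}$ started at $y'$, on strings of bounded length. As $y'\downarrow y$ it eventually agrees with $\sigma_y$ started at $y$. As $y'\uparrow y$ it eventually agrees with $\sigma_y^-$. By discounting, $G_{m(y)}(y',\sigma_{y'})\to0$. Hence $m(y')\to m(y)$.

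*(b) $m$ is strictly increasing.* The function $f^y-U$ is a difference of convex functions. It vanishes at $y$ and has right derivative $\kappa_y>0$ there. Right derivatives of convex functions are right-continuous, so $F_y$ is strictly increasing on $[y,y']$ for $y'$ slightly above $y$. Then (7) gives
$$G_{m(y)}(y',\sigma_{y'})\ge(1-\beta)F_y(y')>0,$$
so $m(y')>m(y)$. With (a), this proves (b).

*(c) $F_y\ge0$ on $J$.* For $z\in J$ with $z>y$, (b) gives $G_{m(y)}(z,\sigma_z)>0$. Also $Z_{\sigma_z}\in J$ when $\sigma_z$ is finite, and $F_y=0$ on $(0,y]$. So (7) gives $\inf_JF_y\ge\beta\inf_JF_y$, which proves (c).

*(d) If $\theta\in J$ and $m(\theta)\le c$, then $G_c(y,\sigma_\theta)\le0$ for all $y\le\theta$.* By (b), (7) and (c),
$$G_c(y,\sigma_\theta)\le G_{m(y)}(y,\sigma_\theta)=-E[\beta^{\sigma_\theta}F_y(Z_{\sigma_\theta})]\le0 .$$

By hypothesis, $f$ is also the unique solution of the dynamic program in which stopping is allowed only on $J$. If $m(\bar y)\le c$, then by (d) the value of stopping on all of $J$ solves this program. That contradicts $f(\bar y)>U(\bar y)$. Two cases remain.

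Suppose $m(\theta)=c$ for some $\theta<\bar y$. By (c) and (d), $f^\theta$ solves the restricted program, so $f=f^\theta$. Let $\tilde\nu$ be its measure. For $y<\theta$ we have $C_{\tilde\nu}(y)=C_\nu(y)<b$. For $y\ge\theta$, $\tilde\nu$ is the extension of its own restriction to $(-1,y]$, so Step 1 and (6) give $C_{\tilde\nu}(y)=b$.

Otherwise $m>c$ on $J$. Then $G_c(y,\sigma_y)>0$ on $J$, so stopping is never optimal and we take $\theta=0$. Now $f=a_0+a_1z$ is the value of always sampling, with
$$a_0\ge0,\qquad a_1-a_0=\frac{r_1-r_0}{1-\beta(\mu_0-\mu_1)}>0,$$
where the first inequality follows from $f\ge U\ge0$. Hence $f=a_1k_s$ with $s=-a_0/a_1\in(-1,0]$. For every $y>0$,
$$a_1p_y(s)=a_1(1-w(s))=a_1-\beta[\mu_1a_0+(1-\mu_1)a_1]=b .$$
So $f$ is admissible in both cases.

**Step 4.** Let $v_0=0$, and let $v_n$ solve
$$v_n=\max\{Rv_{n-1},\ g+Kv_n\}.$$
By monotonicity and contraction, $v_n\uparrow v$. Step 3, with $U=0$ and any $\bar y>c/b$, shows that $v_1$ is admissible and has a threshold.

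For $z\ge z^*$ we have $Tz\le z$. So every admissible $f$ satisfies $Rf\le\beta f$ on $[z^*,\infty)$.

If $v_1(z^*)=0$, then also $Rv_1=0$ on $(0,z^*]$. Thus $0\le Rv_1\le v_1$, so $v_1$ solves (3) and the lemma follows.

If $v_1(z^*)>0$, then $v_n>0$ on $[z^*,\infty)$ for all $n\ge1$. Whenever $v_{n-1}$ is admissible, we have $Rv_{n-1}\le\beta v_{n-1}<v_n$ there. Steps 2 and 3 with $\bar y=z^*$ now show inductively that each $v_n$ is admissible and has a threshold $\theta_n\le z^*$. Let $\theta$ be a limit point of the $\theta_n$. By convergence and continuity, $v=Rv$ on $(0,\theta]$ and $v=g+Kv$ on $(\theta,\infty)$. ∎

## References

[1] R. Meshram, D. Manjunath, and A. Gopalan, "A restless bandit with no observable states for recommendation systems and communication link scheduling," in *Proc. IEEE CDC*, 2015.

[2] R. Meshram, D. Manjunath, and A. Gopalan, "On the Whittle index for restless multi-armed hidden Markov bandits," arXiv:1603.04739.

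[3] K. Liu, R. Weber, and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[4] J. Niño-Mora, "Restless bandits with imperfect binary feedback: PCL-indexability analysis and computation," arXiv:2606.11192.

[5] V. Krishnamurthy, "New sufficient conditions for lower bounding the optimal policy of a POMDP using Lehmann precision," arXiv:1806.08733.

[6] D. A. Berry and B. Fristedt, *Bandit Problems: Sequential Allocation of Experiments*, Chapman and Hall, 1985.

[7] Y. Yu, "Structural properties of Bayesian bandits with exponential family distributions," arXiv:1103.3089.

[8] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," arXiv:1803.09353.

[9] Z. Feng, D. C. Parkes, and H. Xu, "The intrinsic robustness of stochastic bandits to strategic manipulation," arXiv:1906.01528.

[10] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *Journal of Computer and System Sciences*, vol. 63, 2001.

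[11] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, 1973.

[12] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[13] G. Lorden, "Procedures for reacting to a change in distribution," *Annals of Mathematical Statistics*, vol. 42, 1971.

[14] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, 1998.

[15] R. Weber, "On the Gittins index for multiarmed bandits," *Annals of Applied Probability*, vol. 2, 1992.
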